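\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\opsl}{\textsf{oPSL}}
\newcommand{\psl}{\textsf{PSL}}
\newcommand{\ltl}{\textsf{LTL}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\dist}{\mathsf{Dist}}
\newcommand{\AG}{\mathsf{Ag}}
\newcommand{\ACT}{\mathsf{Act}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Unc}{\mathit{Unc}}
\newcommand{\pen}{\mathit{pen}}
\newcommand{\Sg}{\mathsf{S}}
\newcommand{\Ns}{\mathsf{N}}
\newcommand{\mc}{\mathsf{m}}
\newcommand{\xstop}{\mathsf{stop}}
\newcommand{\xskip}{\mathsf{skip}}

\begin{document}

\title{Probabilistic Strategy Logic with Bayesian Observers:
Optimal Memoryless Opacity Is Uncomputable}
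\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Probabilistic Strategy Logic with Bayesian Observers}
\institute{}
\maketitle

\begin{abstract}
Restricting agents to memoryless strategies is a standard way to make probabilistic strategic reasoning decidable. Under this restriction, Mu et al.\ obtained a decidable logic, \opsl, that measures how often an observer can be sure of a temporal property. However, the usual measures of information flow, such as conditional entropy, also account for observers who are merely confident. In this paper, we study these measures for randomised memoryless strategies, an unbounded horizon, and a Bayesian observer who knows the strategy. We show that the suprema of the conditional entropy of reachability properties in finite Markov decision processes with rational probabilities are exactly the lower semicomputable reals in $[0,1]$, and that no algorithm approximates them within any fixed error below $1/2$. The same holds for every normalised computable concave measure of uncertainty. We also classify the extensions of \opsl\ by the expectation of a bounded Borel function $f$ of the observer's posterior. Memoryless model checking is undecidable unless $f$ is affine on $(0,1)$, and it is decidable for such $f$ when the coefficients and end values are rational.
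\end{abstract}

\section{Introduction}
\label{sec:intro}

An agent in a Multi-Agent System (MAS) often has to act while being watched. Its choice of strategy then determines both what happens and what others can infer about what happened. Mu, Motamed, Alechina and Logan \cite{MMAL} introduced Opacity Probabilistic Strategy Logic (\opsl) to reason about such choices. Its \emph{degree of observability} is the probability, given a property $\Phi$, that the observation rules out every path violating $\Phi$. They showed that model checking is decidable for memoryless strategies, by a translation into real arithmetic.

This degree does not register statistical evidence. If the observer's sensor has any noise at all, the degree can be zero although the observer guesses $\Phi$ correctly with probability one. Quantitative information flow \cite{QIF} therefore uses the uncertainty that remains in the observer's posterior belief, for instance its conditional entropy or its probability of guessing wrongly. A designer would like to know how uncertain an agent can keep the observer, at least approximately.

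For memoryless strategies there is good reason to expect an algorithm. Such a strategy is a point in a finite-dimensional polytope. For a fixed strategy, the observer's error probability can be approximated to any precision \cite{CK}. It is also decidable whether some memoryless strategy hides an initial secret perfectly, and whether some memoryless strategy reveals it completely \cite{KT20}.

We show that there is no such algorithm, and we determine which measures can be added to \opsl. Throughout, systems are finite with rational probabilities, strategies are randomised and memoryless, the horizon is unbounded, and the observer knows the strategy profile. Our contributions are as follows.
\begin{itemize}
\item A characterisation of optimal opacity (Theorem~\ref{thm:values}). For conditional entropy, and for every other normalised computable concave measure, the suprema over strategies are exactly the lower semicomputable reals in $[0,1]$. One acting agent with perfect information and a reachability property suffice to obtain them all. Hence a single finite Markov decision process (MDP) can have an uncomputable optimum. Moreover, no algorithm separates optimum $1$ from optimum at most $\delta$, for any $\delta>0$.
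\item A counterpart for verification (Theorem~\ref{thm:reveal}). For an agent that does not see a secret bit and controls just two probabilities, no algorithm separates systems in which every strategy leaks almost nothing from systems in which some strategy leaks almost everything.
\item A dichotomy for the logic (Theorems~\ref{thm:dec} and~\ref{thm:dich}). Model checking remains decidable when \opsl\ is extended by the probability that a Bayesian observer becomes certain. Adding the expectation of a bounded Borel function of the posterior makes it undecidable, unless that expectation is an affine combination of probability and certainty.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} recalls the model and defines posteriors, and Section~\ref{sec:logic} introduces the extended logic. Section~\ref{sec:veri} states the results and outlines the constructions, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

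\section{Related Work}
\label{sec:related}

The logic \opsl\ \cite{MMAL} combines Probabilistic Strategy Logic (\psl) \cite{PSL} with opacity \cite{BKMR}. Measures of opacity based on the observer's posterior were studied by B\'erard, Mullins and Sassolas \cite{BMS}. Shi et al.\ \cite{SBF,SUDHF} maximise the conditional entropy of a secret over memoryless strategies of an MDP, against an observer who knows the strategy. They use gradient methods over a fixed finite horizon. Theorem~\ref{thm:values} concerns the same objective without a bound on the horizon.

For strategies with unbounded memory, many problems about partial observation are undecidable or inapproximable \cite{MHC}, and several opacity problems are undecidable \cite{BCS,BHL17}. These results rest on strategies that spell out arbitrarily long words, which a memoryless strategy cannot do. Problems about memoryless strategies typically reduce to real arithmetic instead \cite{PSL,JKPW,MMAL}.

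The closest work concerns the total variation distance of labelled Markov chains. Chen and Kiefer \cite{CK} showed that the distance can be approximated and that distance one is decidable. Our upper bounds build on their results. Kiefer \cite{Kiefer} showed that strict comparison of the distance with a threshold is undecidable, which already gives the case of Theorem~\ref{thm:dich} where the measure is the error probability. That result concerns exact comparison of a computable number and does not obstruct approximation. Kiefer and Tang showed that the existence of a memoryless strategy giving distance zero, or distance one, is decidable \cite{KT20}, as is memoryless minimisation of the bisimilarity distance \cite{KT24}. The worst-case likelihood ratio of two chains is inapproximable \cite{CKMP}, but it is a supremum over words, however improbable, and not an expectation.

Our certainty operator corresponds to accurate approximate diagnosis \cite{BHL16}. Lefaucheux \cite{Lef} computed the probability of such a diagnosis in a fixed chain. Lemma~\ref{lem:cert} is a version of that analysis which is uniform in the strategies.

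Our reductions use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, Krob's theorem on min-plus automata \cite{ABK,Krob}, and the equality problem for probabilistic automata \cite{GO}. The scaling of a signal of size $\varepsilon$ against $\varepsilon^{-2}$ samples is familiar from covert communication \cite{BGT}. Hochman and Meyerovitch \cite{HM} gave a characterisation by semicomputability, in the style of Theorem~\ref{thm:values}, for the entropies of multidimensional shifts.

\section{Partially Observable MAS}
\label{sec:model}

We use the model of \cite{MMAL}. The set of probability distributions on a finite set $X$ is denoted by $\dist(X)$. The total variation distance of two probability measures is $d(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$.

\begin{definition}
A \emph{partially observable multi-agent system}, or simply a \emph{system}, consists of:
\begin{itemize}
\item finite sets $\AG$, $S$ and $\ACT$ of agents, states and actions;
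\item a transition function $T\colon S\times\ACT^{\AG}\to\dist(S)$ with rational values;
\item a labelling of the states with atomic propositions;
\item for each agent $i$, functions $\obs_i^{\mathsf s}\colon S\to\Theta_{\mathsf s}$ and $\obs_i^{\mathsf a}\colon\ACT^{\AG}\to\Theta_{\mathsf a}$ into finite sets of observables.
\end{itemize}
\end{definition}

A \emph{path} $\pi=s_0\alpha_0s_1\cdots$ is an infinite sequence with $T(s_k,\alpha_k)(s_{k+1})>0$ for all $k$. Applying the two functions of agent $i$ position by position gives its observation $\obs_i(\pi)$. A \emph{memoryless strategy} is a function $\sigma\colon\Theta_{\mathsf s}\to\dist(\ACT)$, whose values may be irrational. All strategies in this paper are memoryless. A state $s$ and a profile $\boldsymbol\sigma$, with one strategy per agent, induce the usual probability measure $\mu_{s,\boldsymbol\sigma}$ on paths.

\begin{definition}
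The \emph{posterior} of agent $i$ for a measurable set $\Phi$ of paths is the random variable $\Pi=\mu_{s,\boldsymbol\sigma}(\Phi\mid\obs_i)$, the conditional probability of $\Phi$ given the whole observation of $i$.
\end{definition}

By martingale convergence, $\Pi$ is almost surely the limit of the beliefs that agent $i$ holds after finitely many steps. Our lower bounds need only the following special systems.

\begin{definition}
A \emph{controlled system} is a system with two agents in which transitions depend only on the action of agent $1$, and agent $2$ observes no actions. It is an \emph{observed MDP} if, in addition, agent $1$ observes the state. In both cases the observer is agent $2$.
\end{definition}

\begin{example}
\label{eg:model}
Consider a controlled system whose initial state moves to $(b,\circ)$ for a fair bit $b$. The proposition $\mathit{one}$ holds when $b=1$. Agent $1$ may repeatedly \texttt{send}, moving to $(b,b)$ with probability $2/3$ and to $(b,1-b)$ otherwise, or \texttt{quit}, moving to an absorbing state $(b,\xstop)$. Agent $2$ sees the second component. Suppose that agent $1$ sends with probability $x$ in every state. After $n_0$ zeros and $n_1$ ones, agent $2$ believes $\XX\,\mathit{one}$ with probability $2^{n_1}/(2^{n_0}+2^{n_1})$.
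\end{example}

\section{The Logic $\opsl[f]$}
\label{sec:logic}

Fix a bounded Borel function $f\colon[0,1]\to\mathbb R$. We add to \opsl\ a term for the expectation of $f$ at an agent's posterior.

\begin{definition}
The state formulae, path formulae and arithmetic terms of $\opsl[f]$ are given by
\[
\begin{array}{lcl}
\varphi&::=&p\mid\neg\varphi\mid\varphi\lor\varphi\mid\exists x.\varphi\mid\tau\bowtie\tau\mid\odot_i\Phi\\
\Phi&::=&\varphi\mid\neg\Phi\mid\Phi\lor\Phi\mid\XX\Phi\mid\Phi\,\UU\,\Phi\\
\tau&::=&c\mid\tau^{-1}\mid\tau+\tau\mid\tau\times\tau\mid\PP_\beta(\Phi)\mid\DD_{\beta,i}(\Phi)\mid\VV^f_{\beta,i}(\Phi)
\end{array}
\]
where $p$ is a proposition, $x$ is a strategy variable, ${\bowtie}\in\{<,=,>\}$, $c\in\mathbb Q$, $i\in\AG$, and the binding $\beta$ maps agents to strategy variables.
\end{definition}

\begin{definition}
Formulae and terms are evaluated at a state $s$, under a valuation $\nu$ of the variables by memoryless strategies. Connectives, temporal operators and quantifiers have their usual meaning. Identify $\Phi$ with the set of paths from $s$ that satisfy it, and let $\Phi^i$ consist of the paths in $\Phi$ whose observation by $i$ is shared by no path from $s$ outside $\Phi$. With $\mu=\mu_{s,\nu\circ\beta}$:
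\begin{itemize}
\item $\odot_i\Phi$ holds iff $\Phi^i=\Phi$;
\item $\PP_\beta(\Phi)$ has value $\mu(\Phi)$, and $\DD_{\beta,i}(\Phi)$ has value $\mu(\Phi^i)/\mu(\Phi)$;
\item $\VV^f_{\beta,i}(\Phi)$ has value $\EE_\mu f(\Pi)$, where $\Pi$ is the posterior of $i$ for $\Phi$.
\end{itemize}
A comparison that involves a division by zero is false.
\end{definition}

Without $\VV^f$ this is \opsl. As usual, $\FF\Phi$ abbreviates $\mathtt{true}\,\UU\,\Phi$. Two kinds of function $f$ are of particular interest.

\paragraph{Certainty}
If $f$ is the indicator of $\{1\}$, we write $\CC$ for $\VV^f$ and $\opsl[\CC]$ for the logic. Thus $\CC_{\beta,i}(\Phi)$ is the probability that the belief of agent $i$ in $\Phi$ converges to $1$.

\paragraph{Uncertainty}
An \emph{uncertainty function} is a computable (hence continuous) concave function $f\colon[0,1]\to[0,1]$ with $f(0)=f(1)=0$ and $f(1/2)=1$. The binary entropy function gives the conditional entropy of $\Phi$. The function $2\min(p,1-p)$ gives twice the error probability of the observer's best guess. Once $f$, the system, the initial state, the observer and $\Phi$ are fixed, we write $\Unc(\boldsymbol\sigma)=\EE f(\Pi)$. The \emph{optimal opacity} of $\Phi$ is $\sup_{\boldsymbol\sigma}\Unc(\boldsymbol\sigma)$.

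\begin{example}
Let $\Phi=\XX\,\mathit{one}$ in Example~\ref{eg:model}. Every observation is possible for both values of $b$, so $\DD_{\beta,2}(\Phi)=0$ for all $x$. The term $\CC_{\beta,2}(\Phi)$ is $0$ for $x<1$, and it is $1/2$ for $x=1$ by the law of large numbers. The conditional entropy is $1$ at $x=0$ and tends to $0$ as $x\to1$.
\end{example}

\section{Verification of $\opsl[f]$}
\label{sec:veri}

We begin with the extension that preserves decidability.

\begin{theorem}
\label{thm:dec}
Model checking $\opsl[\CC]$ sentences with memoryless strategies is decidable.
\end{theorem}

\subsection{Model Checking Algorithm}

As in \cite{PSL,MMAL}, we translate sentences into real arithmetic. The new case is $\CC$. The observer becomes certain exactly when the current state, paired with the set of states it considers possible, enters a certain target set. This set depends on the strategies only through two finite pieces of data: which transitions have positive probability, and which pairs of states have total variation distance one. Both can be expressed in real arithmetic. The procedure is given in Appendix~\ref{app:mc}.

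\subsection{Computability of Optimal Opacity}

The translation shows that the supremum of a term $\PP$, $\DD$ or $\CC$ over strategies is an algebraic number. Uncertainty behaves very differently. A real number is \emph{lower semicomputable} if some algorithm enumerates the rationals below it.

\begin{theorem}
\label{thm:values}
Let $f$ be an uncertainty function, and let strategies be memoryless.
\begin{enumerate}
\item[(a)] Given a system, an initial state, an observer and an \ltl\ formula, one can enumerate the rationals below the optimal opacity.
\item[(b)] Given an algorithm that enumerates the rationals below $\alpha\in[0,1]$, and a rational $\delta>0$, one can construct an observed MDP in which, for $\Phi=\FF\,\mathit{secret}$,
\[
\alpha\ \le\ \sup_{\boldsymbol\sigma}\Unc(\boldsymbol\sigma)\ \le\ \max(\alpha,\delta).
\]
The first step of this MDP draws a fair bit, recorded by $\mathit{one}$. The same bounds hold for $\Phi=\XX\,\mathit{one}$ if the supremum is restricted to strategies that satisfy $\FF\,\mathit{done}$ almost surely.
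\end{enumerate}
\end{theorem}

\begin{corollary}
For every uncertainty function, the optimal memoryless opacities of reachability properties in observed MDPs are exactly the lower semicomputable reals in $[0,1]$. For each $\delta\in(0,1)$, no algorithm separates optimum $1$ from optimum at most $\delta$. In particular, no algorithm approximates the optimum within a fixed additive error below $1/2$.
\end{corollary}

\begin{proof}
The value $0$ is obtained when $\mathit{secret}$ holds nowhere. For $\alpha>0$, apply (b) with $\delta<\alpha$. Conversely, (a) shows that no other values occur. For the second claim, let $\alpha$ be $1$ if a given Turing machine halts and $0$ otherwise. \qed
\end{proof}

Part (b) needs an unbounded temporal operator, either in the secret or in the task that the agent must complete.

\begin{proposition}
\label{prop:bounded}
For an uncertainty function and an \ltl\ formula without $\UU$, the optimal opacity over all memoryless profiles can be approximated to any precision.
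\end{proposition}

The least uncertainty, which is what a security guarantee against all strategies must bound, is inapproximable even for such formulae.

\begin{theorem}
\label{thm:reveal}
Let $f$ be an uncertainty function and $\delta\in(0,1)$ a rational. Consider controlled systems whose first step draws a fair bit, recorded by $\mathit{one}$, and in which agent $1$ has two actions and two state observables, and does not see the bit. For $\Phi=\XX\,\mathit{one}$ and memoryless strategies, no algorithm separates $\inf_{\boldsymbol\sigma}\Unc(\boldsymbol\sigma)=0$ from $\inf_{\boldsymbol\sigma}\Unc(\boldsymbol\sigma)\ge1-\delta$.
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}. We outline the three ideas behind Theorem~\ref{thm:values}(b).

\paragraph{Amplification}
The system repeats a short experiment until a stopping event occurs. Each round carries a small amount $I$ of evidence about the secret and stops with probability $Z$. The observer learns almost nothing if $I/Z$ is small, and almost everything if it is large. Since the strategy can make $Z$ tiny, very rare observations can decide the outcome.

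\paragraph{Integers}
In one kind of round, a loop is traversed $n$ times and the observer sees $n$. The loop may carry a signal about the secret, or it may be one of two loops that produce noise. One noise loop masks the signal for $n$ below some bound, and the other for $n$ above another bound. The bounds are ratios of logarithms of the strategy's probabilities. To keep the secret, the agent must therefore ensure that a real interval \emph{contains no integer}. Conditions of this form can express Diophantine equations.

\paragraph{Audits}
An agent with perfect information may use unrelated probabilities in different states. We let each of its choices be compared with a reference choice, in such a way that any mismatch is itself evidence about the secret.

\subsection{A Dichotomy}

Finally, we show that Theorem~\ref{thm:dec} cannot be extended to any essentially different function of the posterior.

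\begin{theorem}
\label{thm:dich}
Let $f\colon[0,1]\to\mathbb R$ be bounded and Borel, and let strategies be memoryless.
\begin{enumerate}
\item[(a)] If $f$ is affine on $(0,1)$, then there are constants $c_1,\dots,c_4$ such that
\[
\VV^f_{\beta,i}(\Phi)=c_1+c_2\,\PP_\beta(\Phi)+c_3\,\CC_{\beta,i}(\Phi)+c_4\,\CC_{\beta,i}(\neg\Phi).
\]
If they are rational, model checking $\opsl[f]$ is decidable.
\item[(b)] Otherwise, model checking $\opsl[f]$ is undecidable, even on observed MDPs and for sentences $\exists x.\varphi$ in which $\varphi$ has no quantifiers.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dich}.

\section{Conclusions and Future Work}
\label{sec:conclusion}

Memoryless strategies make it possible to reason algorithmically about whether an observer becomes certain, both in the sense of \cite{MMAL} and in the Bayesian sense. They do not make it possible to optimise how uncertain the observer remains, even approximately. A general synthesis method for information-theoretic opacity with an approximation guarantee must therefore impose a further restriction, such as the one in Proposition~\ref{prop:bounded}.

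Our constructions use strategies with very small probabilities. We do not know whether the optimum can be approximated when all positive probabilities must exceed a given bound. It is also open whether Theorem~\ref{thm:reveal} holds for an agent that controls a single probability.

\begin{thebibliography}{99}

\bibitem{ABK} Almagor, S., Boker, U., Kupferman, O.: What's decidable about weighted automata? Inf. Comput. 282 (2022)

\bibitem{QIF} Alvim, M.S., Chatzikokolakis, K., McIver, A., Morgan, C., Palamidessi, C., Smith, G.: The Science of Quantitative Information Flow. Springer (2020)

\bibitem{PSL} Aminof, B., Kwiatkowska, M., Maubert, B., Murano, A., Rubin, S.: Probabilistic strategy logic. In: IJCAI (2019)

\bibitem{BK} Baier, C., Katoen, J.P.: Principles of Model Checking. MIT Press (2008)

\bibitem{BGT} Bash, B.A., Goeckel, D., Towsley, D.: Limits of reliable communication with low probability of detection on AWGN channels. IEEE J. Sel. Areas Commun. 31(9) (2013)

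\bibitem{BCS} B\'erard, B., Chatterjee, K., Sznajder, N.: Probabilistic opacity for Markov decision processes. Inf. Process. Lett. 115(1) (2015)

\bibitem{BHL17} B\'erard, B., Haddad, S., Lefaucheux, E.: Probabilistic disclosure: maximisation vs.\ minimisation. In: FSTTCS (2017)

\bibitem{BMS} B\'erard, B., Mullins, J., Sassolas, M.: Quantifying opacity. Math. Struct. Comput. Sci. 25(2) (2015)

\bibitem{BHL16} Bertrand, N., Haddad, S., Lefaucheux, E.: Accurate approximate diagnosability of stochastic systems. In: LATA (2016)

\bibitem{BKMR} Bryans, J.W., Koutny, M., Mazar\'e, L., Ryan, P.Y.A.: Opacity generalised to transition systems. Int. J. Inf. Secur. 7(6) (2008)

\bibitem{CK} Chen, T., Kiefer, S.: On the total variation distance of labelled Markov chains. In: CSL-LICS (2014), arXiv:1405.2852

\bibitem{CKMP} Chistikov, D., Kiefer, S., Murawski, A.S., Purser, D.: The big-O problem. Log. Methods Comput. Sci. 18(1) (2022)

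\bibitem{GO} Gimbert, H., Oualhadj, Y.: Probabilistic automata on finite words: decidable and undecidable problems. In: ICALP (2010)

\bibitem{HM} Hochman, M., Meyerovitch, T.: A characterization of the entropies of multidimensional shifts of finite type. Ann. Math. 171(3) (2010)

\bibitem{JKPW} Junges, S., Katoen, J.P., P\'erez, G.A., Winkler, T.: The complexity of reachability in parametric Markov decision processes. J. Comput. Syst. Sci. 119 (2021)

\bibitem{Kiefer} Kiefer, S.: On computing the total variation distance of hidden Markov models. In: ICALP (2018)

\bibitem{KT20} Kiefer, S., Tang, Q.: Comparing labelled Markov decision processes. In: FSTTCS (2020)

\bibitem{KT24} Kiefer, S., Tang, Q.: Minimising the probabilistic bisimilarity distance. In: CONCUR (2024)

\bibitem{Krob} Krob, D.: The equality problem for rational series with multiplicities in the tropical semiring is undecidable. Int. J. Algebra Comput. 4(3) (1994)

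\bibitem{Lef} Lefaucheux, E.: Accurate approximate diagnosis of (controllable) stochastic systems. In: QEST (2021)

\bibitem{MHC} Madani, O., Hanks, S., Condon, A.: On the undecidability of probabilistic planning and related stochastic optimization problems. Artif. Intell. 147 (2003)

\bibitem{Mat} Matiyasevich, Y.: Hilbert's Tenth Problem. MIT Press (1993)

\bibitem{MMAL} Mu, C., Motamed, N., Alechina, N., Logan, B.: Probabilistic strategy logic with degrees of observability. arXiv:2412.15135 (2024)

\bibitem{SBF} Shi, C., Bu, Y., Fu, J.: Information-theoretic opacity-enforcement in Markov decision processes. arXiv:2405.00157 (2024)

\bibitem{SUDHF} Shi, C., Udupa, S., Dorothy, M.R., Han, S., Fu, J.: Policy gradient methods for information-theoretic opacity in Markov decision processes. arXiv:2511.02704 (2025)

\bibitem{Tarski} Tarski, A.: A Decision Method for Elementary Algebra and Geometry. University of California Press (1951)

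\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\section{The Model Checking Procedure}
\label{app:mc}

We call a set or function \emph{definable} if we can compute a first-order formula of real arithmetic that defines it. Real arithmetic is decidable \cite{Tarski}.

\paragraph{Labelled chains}
A \emph{labelled chain} has a finite state set $Q$ and a nonnegative matrix $M(a)$ for each letter $a$ of a finite alphabet, such that $\sum_aM(a)$ is stochastic. We extend $M$ multiplicatively to words, and write $q\xrightarrow{w}q'$ if $M(w)(q,q')>0$. The law of the infinite word emitted from a state or subdistribution $\iota$ is $\Law_\iota$. We write $w\Law$ for the measure obtained from $\Law$ by prefixing $w$, and $|\iota|$ for the mass of $\iota$.

\begin{lemma}[Chen and Kiefer {\cite[Propositions 3 and 4, Theorem 7]{CK}}]
\label{lem:ck}
Two subdistributions have the same law iff they give the same probability to each word of length $2|Q|$. For distributions $\iota_1,\iota_2$, the numbers
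\[
\mathit{con}_k=\sum_{|w|=k}\max\bigl\{|\mu_1| : 0\le\mu_1\le\iota_1M(w),\ 0\le\mu_2\le\iota_2M(w),\ \Law_{\mu_1}=\Law_{\mu_2}\bigr\}
\]
are nondecreasing in $k$ and converge to $1-d(\Law_{\iota_1},\Law_{\iota_2})$.
\end{lemma}

Each $\mathit{con}_k$ is thus a definable function of $M$, $\iota_1$ and $\iota_2$. Also, $d(\Law_q,\Law_r)<1$ iff, for some word $w$, two nonzero subdistributions supported on the $w$-successors of $q$ and of $r$ respectively have the same law. If we know which entries of $M$ are positive, we can compute the finitely many pairs of successor sets. Hence $d(\Law_q,\Law_r)=1$ is a definable condition on $M$ (see also \cite{KT20}).

\paragraph{Certainty in a chain}
Fix an initial state $q_0$, and declare each terminal strongly connected component (tSCC) accepting or rejecting. Let $\Pi$ be the posterior for reaching an accepting tSCC, given the emitted word. Let $X_n$ be the state after $n$ steps, and let $B_n$ be the set of states reachable from $q_0$ by the first $n$ emitted letters. Call a pair $(q,B)$ \emph{conclusive} if $d(\Law_{q'},\Law_r)=1$ whenever $q\xrightarrow{w}q'$ and $t\xrightarrow{w}r$ for a word $w$, a state $t\in B$, and a state $r$ in a rejecting tSCC.

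\begin{lemma}
\label{lem:cert}
Almost surely, $\Pi=1$ iff $(X_n,B_n)$ is conclusive for some $n$.
\end{lemma}

\begin{proof}
Let $\Law^-_t$ be the part of $\Law_t$ contributed by paths that reach a rejecting tSCC. Then $1-\Pi$ is the density of $\Law^-_{q_0}$ with respect to $\Law_{q_0}$. So the set $N=\{\Pi=1\}$ is null for $\Law^-_{q_0}$, and outside $N$ the two measures have the same null sets. Consequently, if $\Law$ is absolutely continuous with respect to $\Law_{q_0}$, then $\Law(N)$ is the mass of the part of $\Law$ singular to $\Law^-_{q_0}$.

Condition on a finite path of positive probability that emits $w$ and has $(X_n,B_n)=(q,B)$. The emitted word then has law $w\Law_q$, which is absolutely continuous with respect to $\Law_{q_0}$. On words beginning with $w$, the measures $\Law^-_{q_0}$ and $w\sum_{t\in B}\Law^-_t$ have the same null sets. The conditional probability of $N$ is therefore the mass $\gamma(q,B)$ of the part of $\Law_q$ singular to $\sum_{t\in B}\Law^-_t$.

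By L\'evy's zero-one law, $\gamma(X_n,B_n)$ converges almost surely to the indicator of $N$. Since $\gamma$ takes finitely many values, on $N$ it almost surely reaches $1$. Conversely, once it equals $1$, the event $N$ has conditional probability $1$.

Finally, a set is null for $\sum_{t\in B}\Law^-_t$ iff it is null for each of the countably many measures $w\Law_r$, where $t\xrightarrow{w}r$ for some $t\in B$ and $r$ lies in a rejecting tSCC. So $\gamma(q,B)=1$ iff $\Law_q$ is singular to each of them. The measure $\Law_q$ is singular to $w\Law_r$ iff $\Law_{q'}$ is singular to $\Law_r$ for all $q\xrightarrow{w}q'$. Thus $\gamma(q,B)=1$ iff $(q,B)$ is conclusive. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:dec}}
Represent a valuation by the probabilities of its strategies. We show by induction that, at each state, every state formula determines a definable set of valuations and every term a definable partial function. Atoms, connectives, quantifiers, arithmetic and comparisons are immediate.

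For an operator applied to $\Phi$, we distinguish finitely many definable cases, according to which maximal state subformulae of $\Phi$ hold at which states. In each case $\Phi$ is a fixed $\omega$-regular set of paths. So is $\Phi^i$, since $\omega$-regular sets are effectively closed under Boolean operations and under images and preimages of letter-to-letter maps. This decides $\odot_i\Phi$.

Next, form the product of the system under the profile $\nu\circ\beta$ with a deterministic Rabin automaton for $\Phi$, and label its transitions with the observations of agent $i$. The result is a labelled chain whose entries are polynomials in the valuation. Distinguish further cases according to which entries are positive. Up to a null set, $\Phi$ is then the event of reaching a computable family of tSCCs, and its probability is the unique solution of a linear system \cite[Chapter 10]{BK}. This defines $\PP$, and the same argument for $\Phi^i$ defines $\DD$.

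For $\CC$, distinguish cases once more, according to which pairs of states of the product have distance one. In each case the conclusive pairs can be computed by a graph search. By Lemma~\ref{lem:cert}, the value of $\CC$ is the probability that the finite Markov chain $(X_n,B_n)$ reaches one of them, which is again definable. \qed

\section{Upper Bounds}
\label{app:upper}

\paragraph{Proof of Theorem~\ref{thm:values}(a)}
For rational $t\in(0,1)$, let $\Delta_t(p)=\min((1-t)p,\,t(1-p))$. Let $\Law^+$ and $\Law^-$ be the parts of the law of the observation contributed by $\Phi$ and by $\neg\Phi$. Then
\[
\EE\Delta_t(\Pi)=\int\min\bigl((1-t)\,\mathrm d\Law^+,\ t\,\mathrm d\Law^-\bigr).
\]
This is $0$ if $\Phi$ has probability $0$ or $1$. Otherwise, take the product chain of Appendix~\ref{app:mc}, and let $h(q)$ be the probability of acceptance from $q$. Conditioning on $\Phi$ gives the labelled chain with entries $M(a)(q,q')h(q')/h(q)$, on the states where $h>0$. Conditioning on $\neg\Phi$ gives a second chain in the same way.

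Form the disjoint union of these chains with two absorbing states, each emitting its own new letter. Let $\iota_1$ put mass $(1-t)\mu(\Phi)$ on the initial state of the first chain and the rest on the first absorbing state. Let $\iota_2$ put mass $t\mu(\neg\Phi)$ on the initial state of the second chain and the rest on the second absorbing state. The integral equals $1-d(\Law_{\iota_1},\Law_{\iota_2})$. By Lemma~\ref{lem:ck}, $\EE\Delta_t(\Pi)$ is the limit of a computable nondecreasing sequence of definable functions of $\boldsymbol\sigma$.

Let $f_n$ interpolate $f$ linearly at the points $j/n$. Then $f_n\le f$ and $f_n\to f$ uniformly. Moreover, $f_n=\sum_{0<j<n}c_j\Delta_{j/n}$, where the computable real $c_j\ge0$ is the drop in slope at $j/n$. Approximating each $c_j$ from below by nonnegative rationals, we obtain a computable sequence of definable functions with pointwise supremum $\Unc$. A rational lies below $\sup_{\boldsymbol\sigma}\Unc(\boldsymbol\sigma)$ iff one of these functions exceeds it somewhere, and for each function this is decidable. \qed

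\paragraph{Proof of Proposition~\ref{prop:bounded}}
Let $\Unc_k$ be the expectation of $f$ at the observer's belief after $k$ steps. By Jensen's inequality and martingale convergence, $\Unc_k$ decreases pointwise to $\Unc$. Since $\Phi$ depends on a bounded prefix, $\Unc_k$ is a finite sum of terms $(y+y')f(y/(y+y'))$, where $y,y'\ge0$ are polynomials in $\boldsymbol\sigma$ and the term is $0$ if $y+y'=0$. So $\Unc_k$ is a computable continuous function on the polytope of profiles, and its maximum $m_k$ is computable.

Let $m=\inf_km_k$. The sets $\{\Unc_k\ge m\}$ are nonempty, compact and nested, so they have a common point. Hence $\sup\Unc=m$. This approximates the optimum from above, and Theorem~\ref{thm:values}(a) approximates it from below. \qed

\section{Lower Bounds}
\label{app:lower}

We first relate uncertainty to distance. Suppose that a bit $b$ equals $1$ with probability $p$, and that an observation has law $\Law_b$ given $b$. Bayes' rule shows that the posterior for $b=1$ satisfies
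\begin{equation}
\label{eq:near}
\EE|\Pi-p|=2p(1-p)\,d(\Law_0,\Law_1).
\end{equation}
If $p=1/2$, the error probability $\EE\min(\Pi,1-\Pi)$ equals $(1-d(\Law_0,\Law_1))/2$, and additional observations cannot increase it. For an uncertainty function $f$, the function $\bar f(t)=f(t)+f(1-t)$ is concave and nondecreasing on $[0,1/2]$, and $f(\Pi)\le\bar f(\min(\Pi,1-\Pi))$. So for $p=1/2$, with or without additional observations, Jensen's inequality gives
\begin{equation}
\label{eq:far}
\EE f(\Pi)\le\bar f\bigl((1-d(\Law_0,\Law_1))/2\bigr).
\end{equation}

\subsection{Gadgets and Amplification}

\begin{definition}
A \emph{gadget} has finitely many nodes, including a start node, and four exits $+$, $-$, $\xstop$ and $\xskip$. Each node carries a letter, and is called \emph{blank} if this letter is $\circ$. A node is either a \emph{chance node}, with a rational distribution over nodes and exits, or a \emph{coin}, with one successor. A \emph{setting} $\theta$ assigns a probability to each coin. A run moves from a coin to its successor with that probability, and to $\xskip$ otherwise. Under every setting, an exit must be reached almost surely.
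\end{definition}

When we describe a chance node, any unassigned probability goes to $\xskip$. The \emph{trace} of a run is the sequence of letters of its nodes. Let $p^\theta_x(w)$ be the probability that a run from the start node has trace $w$ and exit $x$. We put
\[
I(\theta)=\sum_w\Bigl(\sqrt{p^\theta_+(w)}-\sqrt{p^\theta_-(w)}\Bigr)^2,
\qquad
Z(\theta)=\sum_wp^\theta_{\xstop}(w).
\]
Often a trace has $p_+=\Sg+\Ns/2$ and $p_-=\Ns/2$, for a \emph{signal} $\Sg>0$ and a \emph{noise} $\Ns\ge0$. Its contribution to $I$ is then $\Sg^2/(\sqrt{p_+}+\sqrt{p_-})^2$, so that
\begin{equation}
\label{eq:sn}
\tfrac14\min\bigl(\Sg,\ \Sg^2/\Ns\bigr)\ \le\ (\sqrt{p_+}-\sqrt{p_-})^2\ \le\ \Sg^2/\Ns.
\end{equation}

\paragraph{The system of a gadget}
Take six new letters $+,-,0,1,\xskip,\xstop$, called \emph{reports}. The controlled system has a state $(b,x)$ for each bit $b$ and each node or report $x$. Agent $2$ sees the letter of the node, or the report. Agent $1$ has two actions, which matter only at coins: one moves to the successor, and the other to the exit $\xskip$. The bit never changes, and the second component follows the gadget. Exits are replaced by reports as follows:
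\begin{itemize}
\item the exits $\xskip$ and $\xstop$ give the reports of the same name;
\item the exit $+$ gives the report $+$ or the report $b$, with probability $1/2$ each;
\item the exit $-$ gives the report $-$ or the report $1-b$, with probability $1/2$ each.
\end{itemize}
The report $\xstop$ is absorbing. Every other report is followed by the start node, which begins a new \emph{round}. The proposition $\mathit{one}$ holds when $b=1$, $\mathit{done}$ holds at both states $(b,\xstop)$, and $\mathit{secret}$ holds only at $(1,\xstop)$. An initial state is added later.

A strategy of agent $1$ induces two settings $\theta_0,\theta_1$, one for each value of $b$. Let $\Law_b$ be the law of the observation from the start node with bit $b$.

\begin{lemma}
\label{lem:amp}
Let $\kappa>0$.
\begin{enumerate}
\item[(a)] If $\theta_0=\theta_1=\theta$ and $I(\theta)\le\kappa Z(\theta)$, then $d(\Law_0,\Law_1)\le\sqrt\kappa$.
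\item[(b)] If $Z(\theta_1)>0$ and $Z(\theta_0)\le\kappa I(\theta_0)$, then $d(\Law_0,\Law_1)\ge1-4\sqrt\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{outcome} of a round is its trace together with its report. Let $O_b$ be its law, and put $Z_b=Z(\theta_b)$. Define
\[
h=\tfrac12\sum_o\Bigl(\sqrt{O_0(o)}-\sqrt{O_1(o)}\Bigr)^2,
\qquad
a=\sum_w\sqrt{O_0(w,\xstop)\,O_1(w,\xstop)}.
\]
The sum of $\sqrt{O_0O_1}$ over the outcomes that do not stop is $1-h-a$. Suppose that $Z_0,Z_1>0$. Then $a+h>0$, and both laws $\Law_b$ are concentrated on finite sequences of rounds. Their affinity is
\[
\rho=\sum\sqrt{\Law_0\Law_1}=\sum_{k\ge0}(1-h-a)^ka=\frac a{a+h}.
\]
We use the standard bounds $1-\rho\le d(\Law_0,\Law_1)\le\sqrt{1-\rho^2}$.

(a) The laws $O_0$ and $O_1$ differ only at the reports $0$ and $1$, which gives $h=I(\theta)/2$ and $a=Z(\theta)$. If $Z(\theta)=0$, then $h=0$ and $\Law_0=\Law_1$. Otherwise $1-\rho^2\le2(1-\rho)\le2h/a\le\kappa$.

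(b) If $Z_0=0$, the system almost surely stops iff $b=1$, and the distance is $1$. Suppose that $Z_0>0$. The reports $+$ and $1$ give
\[
h\ge\frac14\sum_w\Bigl[\Bigl(\sqrt{p_+^{\theta_0}(w)}-\sqrt{p_+^{\theta_1}(w)}\Bigr)^2+\Bigl(\sqrt{p_-^{\theta_0}(w)}-\sqrt{p_+^{\theta_1}(w)}\Bigr)^2\Bigr]\ge\frac{I(\theta_0)}8,
\]
so $Z_0\le8\kappa h$. The report $\xstop$ gives $2h\ge Z_0+Z_1-2a$, so $Z_1\le2(a+h)$. By the Cauchy--Schwarz inequality, $a^2\le Z_0Z_1\le16\kappa(a+h)^2$. Hence $\rho\le4\sqrt\kappa$. \qed
\end{proof}

\subsection{Interval Tests}

A \emph{form} is a nonzero expression $F=F_0+F_1u_1+\dots+F_mu_m$ with coefficients in $\mathbb N$. A \emph{test} is a quadruple $\chi=(A,B,C,D)$ of forms. A vector $u$ of positive reals \emph{passes} $\chi$ if there is no $n\in\mathbb N$ with
\[
A(u)/B(u)\ \le\ n\ \le\ C(u)/D(u).
\]
Equivalently, $\lceil A/B\rceil>C/D$ at $u$. The \emph{penalty} of the test is
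\[
\pen_\chi(u)=\sum_{n\ge0}4^{-\max(A(u)-nB(u),\ nD(u)-C(u))}.
\]

\begin{lemma}
\label{lem:tests}
From an algorithm that enumerates a set $W$ of positive rationals, one can compute a finite family of tests, in a variable $v$ and a tuple of variables $y$, such that:
\begin{enumerate}
\item[(a)] if a positive vector $(v,y)$ passes all tests, then $v>q$ for some $q\in W$;
\item[(b)] if $v>q$ for some $q\in W$, then there is a positive $y$ such that, for every test $\chi$, $\pen_\chi(v,\lambda y)\to0$ as $\lambda\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every recursively enumerable relation is effectively Diophantine \cite{Mat}. By introducing unknowns for subterms, we can therefore compute a finite system of equations of the shapes
\[
\xi_l=1,\qquad\xi_i+\xi_j=\xi_l,\qquad\xi_i\xi_j=\xi_l
\]
in positive integer unknowns $\xi_1,\dots,\xi_k$, such that $(\xi_1,\xi_2)$ extends to a solution iff $\xi_1/\xi_2\in W$.

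Let $y=(e,y_0,\dots,y_k)$ and $Y_j=y_j+e$, so that $Y_j-e$ is a form. The ratio $Y_j/Y_0$ will represent $\xi_j$, and $e$ is a tolerance.

\paragraph{Equal integer ratios}
For forms $A_1,A_2$ and $B_1,B_2\in\{Y_0,\dots,Y_k\}$, let $\mathit{Eq}(A_1{:}B_1,\,A_2{:}B_2)$ consist of the four tests
\[
(A_r+e,\ B_r,\ A_s+B_s-e,\ B_s),\qquad r,s\in\{1,2\}.
\]
If $A_1/B_1=A_2/B_2$ is an integer $a$, all four intervals lie inside $(a,a+1)$, and the tests are passed. Conversely, suppose that they are passed, and put $a_r=\lceil(A_r+e)/B_r\rceil-1$. Then $a_rB_r<A_r+e$, and passing gives $a_rB_s>A_s-e$ for both $s$. So the integer $a=\min(a_1,a_2)$ satisfies
\begin{equation}
\label{eq:eq}
|A_1-aB_1|<e\quad\text{and}\quad|A_2-aB_2|<e.
\end{equation}

\paragraph{The family}
We take the following tests:
\begin{itemize}
\item $\mathit{Eq}(Y_j{:}Y_0,\,Y_j{:}Y_0)$ and $(Y_0,\ e,\ Y_j+5Y_0,\ Y_0)$, for $1\le j\le k$;
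\item $\mathit{Eq}(Y_l{:}Y_0,\,Y_0{:}Y_0)$, for each equation $\xi_l=1$;
\item $\mathit{Eq}((Y_i+Y_j){:}Y_0,\,Y_l{:}Y_0)$, for each equation $\xi_i+\xi_j=\xi_l$;
\item $\mathit{Eq}(Y_l{:}Y_i,\,Y_j{:}Y_0)$, for each equation $\xi_i\xi_j=\xi_l$;
\item the \emph{output test} $(Y_2-e,\ 1,\ Y_1+e+v,\ v)$.
\end{itemize}

\paragraph{Part (a)}
By \eqref{eq:eq}, there are integers $\xi_j$ with $|Y_j-\xi_jY_0|<e$. They are positive because $Y_j>e$, and $\xi_j<Y_j/Y_0+1$ because $e<Y_0$. The second test of the first item gives $Y_0/e>Y_j/Y_0+4$, and hence
\[
Y_0>(\xi_j+3)\,e.
\]
In particular, $\xi_j$ is the only integer $a$ with $|Y_j-aY_0|<e$, and $1$ is the only integer $a$ with $|Y_0-aY_0|<e$. So \eqref{eq:eq} yields every equation $\xi_l=1$. For a sum it yields $|\xi_i+\xi_j-\xi_l|\,Y_0<3e<Y_0$. For a product it yields $|Y_l-\xi_jY_i|<e$, and so $|\xi_l-\xi_i\xi_j|\,Y_0<(2+\xi_j)e<Y_0$. Thus all the equations hold, and $\xi_1/\xi_2\in W$. The output test gives $Y_2-e>(Y_1+e)/v$, so
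\[
v>\frac{Y_1+e}{Y_2-e}>\frac{\xi_1}{\xi_2}.
\]

\paragraph{Part (b)}
Take a solution with $\xi_1/\xi_2<v$. Put $e=1$ and $Y_j=\xi_jY_0$. Choose $Y_0$ so large that $Y_0>\xi_j+5$ for all $j$, and that $a=Y_2-e$ exceeds $a'=(Y_1+e)/v$.

Every test other than the output test is passed, and involves neither $v$ nor a constant term. Its penalty at $(v,\lambda y)$ is therefore $\sum_n4^{-\lambda m_n}$, where the numbers $m_n$ are positive and grow at least linearly. This tends to $0$.

For the output test, the $n$th term is $4^{-\max(\lambda a-n,\ v(n-\lambda a'-1))}$. Split the sum at $n=\lambda(a+a')/2$. Each part is bounded by a geometric series with a fixed ratio, whose largest term tends to $0$. \qed
\end{proof}

\subsection{From Tests to Gadgets}

\begin{lemma}
\label{lem:gadget}
From an algorithm that enumerates a set $W$ of rationals greater than $1$, and a rational $\kappa\in(0,1)$, one can compute a gadget with a blank coin $\mc$ whose successor is the exit $-$, such that:
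\begin{enumerate}
\item[(a)] if $Z(\theta)>\kappa I(\theta)$, then $\theta(\mc)<4^{1-q}$ for some $q\in W$;
\item[(b)] if $0<x<4^{1-q}$ for some $q\in W$, then there are settings with $\theta(\mc)=x$, $Z(\theta)>0$, and $I(\theta)/Z(\theta)$ arbitrarily small.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the tests of Lemma~\ref{lem:tests}, with variables $u_1=v,u_2,\dots,u_m$. Let $E$ be the sum of $2(A+B+C+D)$ over all tests. Every variable occurs in $E$. Let $\ell$ be the sum of all coefficients of $2E$, including the constant term, and let $K=4^\ell$.

For $1\le j\le m$, the gadget has a blank \emph{reference coin} $\mc_j$ with successor $-$. We let $\mc=\mc_1$. Given a setting, put
\[
z_0=\tfrac14,\qquad z_j=\tfrac14\theta(\mc_j),\qquad z^F=\prod_{j=0}^mz_j^{F_j}.
\]
If all $z_j$ are positive, the setting \emph{represents} the vector $u$ with $z_j=4^{-u_j}$. In that case $u_j\ge1$ and $z^F=4^{-F(u)}$.

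\paragraph{Tosses}
A \emph{toss} $t$ of type $j\ge1$ has its own blank coin $\mathsf c_t$ and its own letter, also written $t$. It consists of the three routes below. All three share their first node, and the first two share their first three nodes. Chance nodes are shown by their letters, and an unmarked arrow from a chance node has probability $1$.
\[
\begin{array}{l}
\circ\xrightarrow{1/2}\mathsf c_t\longrightarrow\circ\xrightarrow{1/2}\text{(continue)}\\
\circ\xrightarrow{1/2}\mathsf c_t\longrightarrow\circ\xrightarrow{1/2}t\longrightarrow\circ\longrightarrow+\\
\circ\xrightarrow{1/4}\circ\longrightarrow\circ\longrightarrow t\longrightarrow\mc_j\longrightarrow-
\end{array}
\]
The run continues past the toss with probability $p_t=\theta(\mathsf c_t)/4$, after three blank nodes. The other two routes, the \emph{audits}, have the same trace, and their probabilities are $p_t$ and $z_j$. Let $R_t$ be the probability that the run enters $t$. Since the letter $t$ occurs nowhere else, summing over the traces that precede the toss gives
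\begin{equation}
\label{eq:audit}
I\ \ge\ R_t\bigl(\sqrt{p_t}-\sqrt{z_j}\bigr)^2.
\end{equation}
If $p_t=z_j$, the audits of $t$ contribute nothing to $I$. A toss of type $0$ consists of three blank chance nodes and continues with probability $p_t=z_0$, so \eqref{eq:audit} holds trivially.

\paragraph{Blocks and loops}
Let $F\le2E$ coefficientwise. A \emph{block} for $F$ is a sequence of fresh tosses, $F_j$ of each type $j$, padded with blank nodes so that a complete traversal has length $3\ell$.

A \emph{loop} $(F,G,\gamma)$ for a test $\chi$ begins with a block for $F$, which leads to a blank chance node called the head. With probability $\gamma$, the head enters a block for $G$ that leads back to the head. With probability $1/2$, it moves to a final node, whose letter is $\chi$.

\paragraph{The gadget}
The start node is blank, and chooses each of the following branches with the same probability $c$:
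\begin{itemize}
\item a block for $2E$, followed by $\xstop$;
\item for each test $\chi=(A,B,C,D)$, a \emph{signal loop} $(E+A,\ D,\ 1/2)$, whose final node exits to $+$;
\item for each test, two \emph{noise loops} $(A,\ B+2D,\ 1/4)$ and $(2A+C,\ D,\ 1/4)$, whose final nodes exit to $+$ or $-$ with probability $1/2$ each.
\end{itemize}
An exit is reached almost surely, as $\gamma\le1/2$. Each loop of $\chi$ satisfies $F+G\le2E-2C$ coefficientwise, and so contains at most $\ell$ tosses.

The three loops of $\chi$ produce the same trace when they finish after $n$ iterations. Let $\Sg_n$ be the probability that this happens in the signal loop, and $\Ns_n$ the probability that it happens in a noise loop. Call a setting \emph{uniform} if $p_t=z_j$ for every toss $t$ of every type $j$. For the uniform setting that represents $u$, these probabilities are
\[
\Sg_n^*=\tfrac c2\,2^{-n}z^{E+A+nD},\qquad
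\Ns_n^*=\tfrac c2\,4^{-n}\bigl(z^{A+nB+2nD}+z^{2A+C+nD}\bigr),
\]
and therefore
\begin{equation}
\label{eq:ratio}
\frac{(\Sg_n^*)^2}{\Ns_n^*}=\frac{c\,z^{2E}}{2\,\bigl(4^{A(u)-nB(u)}+4^{nD(u)-C(u)}\bigr)}.
\end{equation}

\paragraph{Part (b)}
For this uniform setting, $Z=cz^{2E}>0$, and the audits contribute nothing. By \eqref{eq:sn} and \eqref{eq:ratio}, $I/Z\le\sum_\chi\pen_\chi(u)$. Write $x=4^{1-v}$, so that $v>q>1$, and take $u=(v,\lambda y)$ as in Lemma~\ref{lem:tests}(b). For large $\lambda$ all entries are at least $1$, so a uniform setting represents $u$. It has $\theta(\mc)=x$, and $I/Z\to0$ as $\lambda\to\infty$.

\paragraph{Part (a)}
We first show that any setting, uniform or not, with
\begin{equation}
\label{eq:small}
I<Z/(16K^4)
\end{equation}
represents a vector that passes all tests.

\emph{Step 1: the stopping branch.} Let $t$ be a toss of type $j$ on this branch. Then $Z\le R_tp_t$. If $p_t>4z_j$, then \eqref{eq:audit} gives $I\ge R_tp_t/4\ge Z/4$, contrary to \eqref{eq:small}. So $p_t\le4z_j$ for all $\ell$ tosses on the branch, and
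\begin{equation}
\label{eq:Z}
0<Z\le cKz^{2E}.
\end{equation}
Hence all $z_j$ are positive, and the setting represents some $u$.

\emph{Step 2: the loops.} We claim that every toss $t$ of type $j$ in a loop $(F,G,\gamma)$ of a test $(A,B,C,D)$ satisfies
\begin{equation}
\label{eq:close}
\Bigl|\sqrt{p_t/z_j}-1\Bigr|\le z^C/2.
\end{equation}
We use induction along the block for $F$ and then along the block for $G$. By the induction hypothesis, each earlier toss of type $j'$ continues with probability at least $z_{j'}/4$. Since $\gamma\ge1/4$, it follows that
\[
R_tz_j\ \ge\ \frac c{4K}\,z^{F+G}\ \ge\ \frac c{4K}\,z^{2E-2C}.
\]
By \eqref{eq:audit}, \eqref{eq:Z} and \eqref{eq:small},
\[
\Bigl(\sqrt{p_t/z_j}-1\Bigr)^2\le\frac I{R_tz_j}\le4K^2\,\frac IZ\,z^{2C}\le\frac{z^{2C}}4.
\]

\emph{Step 3: the tests.} Suppose that $u$ fails a test, so that $A(u)\le nB(u)$ and $nD(u)\le C(u)$ for some $n$. Since $D(u)\ge1$, we have $z^C\le z^{nD}\le4^{-n}\le1/(n+1)$. So \eqref{eq:close} gives $(p_t/z_j)^k\in[1/4,4]$ for all $0\le k\le n+1$. A run with $n$ iterations uses each of at most $\ell$ tosses at most $n+1$ times. Hence $\Sg_n\ge\Sg_n^*/K$ and $\Ns_n\le K\Ns_n^*$.

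Both exponents in the denominator of \eqref{eq:ratio} are at most $0$, so $(\Sg_n^*)^2/\Ns_n^*\ge cz^{2E}/4$. Also $2^{-n}\ge z^C$ and $z^{nD}\ge z^C$, so $\Sg_n^*\ge\frac c2z^{E+A+2C}\ge\frac c2z^{2E}$. By \eqref{eq:sn} and \eqref{eq:Z},
\[
I\ \ge\ \frac{c\,z^{2E}}{16K^3}\ \ge\ \frac Z{16K^4},
\]
which contradicts \eqref{eq:small}.

Thus \eqref{eq:small} implies that $u$ passes all tests. By Lemma~\ref{lem:tests}(a), it then implies $\theta(\mc)=4^{1-v}<4^{1-q}$ for some $q\in W$.

To finish, insert before the exit $\xstop$ a blank chance node that proceeds with probability $\kappa/(16K^4)$. This multiplies $Z$ by that constant and leaves $I$ unchanged. Part (b) is unaffected, and the condition $Z>\kappa I$ for the new gadget is exactly \eqref{eq:small} for the old one. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:values}(b)}

For $x\in[0,1]$, let
\[
g(x)=\frac{1+x}2\,f\Bigl(\frac1{1+x}\Bigr).
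\]
This function is computable, with $g(0)=0$ and $g(1)=1$. It is nondecreasing, because concavity and $f(0)=0$ make $f(p)/p$ nonincreasing. We can enumerate
\[
W=\{q\in\mathbb Q: q>1,\ g(4^{1-q})<\alpha\}.
\]
The values $g(4^{1-q})$ for rational $q>1$ are dense in $[0,1]$. So if $\alpha>0$, their supremum over $W$ is $\alpha$. Compute a rational $\kappa\in(0,1/16)$ with $\bar f(2\sqrt\kappa)<\delta$, and take the gadget of Lemma~\ref{lem:gadget} for $W$ and $\kappa$.

\paragraph{The observed MDP}
Take the system of this gadget, and let agent $1$ observe the state. Add an initial state that moves with probability $1/2$ each to $(0,\mc)$ and to a new state $(1,\mathit{open})$. The new state satisfies $\mathit{one}$, looks blank to agent $2$, and moves to the reports $-$ and $1$ with probability $1/2$ each, keeping $b=1$.

Fix a strategy, and let $x=\theta_0(\mc)$. If $b=0$, the first report is $-$ or $1$ with probability $x/2$ each, and $\xskip$ otherwise. After the first report, the observer's belief in $b=1$ is therefore $1/(1+x)$ with probability $(1+x)/2$, and $0$ otherwise. The expectation of $f$ at this belief is $g(x)$. Given $b$, the rest of the observation is independent of the first report and has law $\Law_b$.

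\paragraph{Upper bound}
If $Z(\theta_1)=0$, then $\FF\,\mathit{secret}$ has probability $0$, and $\Unc=0$. Otherwise $\FF\,\mathit{secret}$ coincides almost surely with $b=1$, and there are two cases.
\begin{itemize}
\item If $Z(\theta_0)\le\kappa I(\theta_0)$, then Lemma~\ref{lem:amp}(b) and \eqref{eq:far} give $\Unc\le\bar f(2\sqrt\kappa)<\delta$.
\item If $Z(\theta_0)>\kappa I(\theta_0)$, then Lemma~\ref{lem:gadget}(a) gives $x<4^{1-q}$ for some $q\in W$. By Jensen's inequality, conditionally on the first report, $\Unc\le g(x)\le g(4^{1-q})<\alpha$.
\end{itemize}

\paragraph{Lower bound}
We may assume $\alpha>0$. Let $q\in W$ and $0<x<4^{1-q}$. Use the settings of Lemma~\ref{lem:gadget}(b) for both values of $b$. By Lemma~\ref{lem:amp}(a), $d(\Law_0,\Law_1)\to0$. Apply \eqref{eq:near} conditionally on the first report. It shows that the expected distance between the final posterior and the belief after that report tends to $0$. As $f$ is uniformly continuous, $\Unc\to g(x)$. Taking the supremum over $x$ and $q$ gives $\sup\Unc\ge\alpha$.

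These strategies satisfy $\FF\,\mathit{done}$ almost surely, as does the strategy that sets every coin to $1$. Under any strategy with this property, $\XX\,\mathit{one}$ and $\FF\,\mathit{secret}$ coincide almost surely. This proves the last claim of the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:reveal}}

Consider nondeterministic finite automata in which all states are accepting and all transitions have weights in $\{-1,0,1\}$. Call such an automaton \emph{universal} if every word has a run of total weight at most $0$. Universality is undecidable \cite{ABK,Krob}.

Given an automaton, let $k$ be at least twice the number of its letters, transitions and initial states together. We build a gadget with blank coins of two kinds, whose probabilities we call $\varepsilon$ and $r$. Its blank start node chooses one of three branches with probability $1/3$ each.
\begin{itemize}
\item The first branch consists of two $\varepsilon$-coins followed by $\xstop$.
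\item The second has one $\varepsilon$-coin, which leads to a blank head. The head exits to $+$ with probability $1/2$. For each letter $a$, with probability $1/k$, it visits a node with letter $a$ and then four blank nodes, exactly one of which is an $r$-coin, and returns to the head.
\item The third has a blank head for each state of the automaton. It begins with a blank chance node, which moves to the head of each initial state with probability $1/k$. Each head exits to $+$ and to $-$ with probability $1/4$ each. For each outgoing transition with letter $a$ and weight $j$, with probability $1/k$, it visits a node with letter $a$ and then four blank nodes, exactly $2j+2$ of which are $r$-coins, and moves to the head of the target state.
\end{itemize}
Then $Z=\varepsilon^2/3$. A word $w$ of length $n$ produces the same trace on the last two branches, with signal and noise
\[
\Sg_w=\frac{\varepsilon\,r^n}{6k^n},\qquad
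\Ns_w=\frac1{6k^{n+1}}\sum_{\text{runs on }w}r^{\,2n+2\cdot\text{weight}}.
\]

If the automaton is universal, then $\Ns_w\ge r^{2n}/(6k^{n+1})$. By \eqref{eq:sn}, $w$ contributes at most $k^{1-n}\varepsilon^2/6$ to $I$. There are at most $(k/2)^n$ words of length $n$, so $I\le kZ$ for all $\varepsilon$ and $r$.

Otherwise, fix a word $w$ of length $n$ all of whose runs have weight at least $1$. Put $\varepsilon=r^{n+2}$ and let $r\to0$ through positive values. Then $\Sg_w$ is a positive constant times $r^{2n+2}$, and $\Ns_w=O(r^{2n+2})$. By \eqref{eq:sn}, $I$ is at least a positive constant times $r^{2n+2}$. Since $Z=r^{2n+4}/3$, we have $Z>0$ and $Z/I\to0$.

Insert before each of the exits $+$ and $-$ a blank chance node that proceeds with probability $\delta^2/k$. This multiplies $I$ by $\delta^2/k$. Take the system of the resulting gadget, with an initial state that moves to the start node with a fair bit $b$. Let agent $1$ observe only whether the current node is an $\varepsilon$-coin. Its strategies are then exactly the pairs $(\varepsilon,r)$, and $\theta_0=\theta_1$.

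In the universal case, Lemma~\ref{lem:amp}(a) gives $d(\Law_0,\Law_1)\le\delta$ for every strategy. Concavity gives $f(p)\ge1-2|p-1/2|$, so $\Unc\ge1-\delta$ by \eqref{eq:near}. In the other case, Lemma~\ref{lem:amp}(b) and \eqref{eq:far} give $\inf\Unc=0$. \qed

\section{The Dichotomy}
\label{app:dich}

\paragraph{Proof of Theorem~\ref{thm:dich}(a)}
Let $f(p)=c_1+c_2p$ on $(0,1)$, and put $c_3=f(1)-c_1-c_2$ and $c_4=f(0)-c_1$. The identity holds because $\EE\Pi=\mu(\Phi)$, and because the posterior for $\neg\Phi$ is $1-\Pi$. Decidability follows from Theorem~\ref{thm:dec}. \qed

\paragraph{Proof of Theorem~\ref{thm:dich}(b)}
We first describe a way to smooth $f$. A finite system can show agent $2$ an infinite \emph{stream} of fair bits $b_1b_2\cdots$, while secretly selecting position $k$ with probability $2^{-k}$. Given the stream, the selected bit is $1$ with probability $\zeta=\sum_kb_k2^{-k}$, and $\zeta$ is uniform on $[0,1]$. For rational $\eta\in(0,1)$, let
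\[
f_\eta(p)=\int_0^1f\bigl((1-\eta)p+\eta\zeta\bigr)\,\mathrm d\zeta.
\]
This is the average of $f$ over an interval of length $\eta$ that contains $p$. So $f_\eta$ is Lipschitz, and $f_\eta\to f$ almost everywhere as $\eta\to0$, by Lebesgue's differentiation theorem. Below, $\beta$ binds both agents to $x$.

\paragraph{Case 1: some $f_\eta$ is not affine}
By continuity, there are rationals $p_0,p_1\in[0,1]$ such that $\psi(t)=f_\eta(p_0+(p_1-p_0)t)$ satisfies $\psi(1/2)\ne(\psi(0)+\psi(1))/2$. Let $\Lambda$ be a Lipschitz constant of $\psi$. Fix a rational $c$ strictly between these two numbers, and a rational $\delta>0$ such that both are more than $2\Lambda\delta$ away from $c$. These choices depend only on $f$.

Given a Turing machine, let $\alpha$ be $1$ if it halts and $0$ otherwise. Apply Theorem~\ref{thm:values}(b) to $\alpha$, $\delta$ and the uncertainty function $2\min(p,1-p)$. Consider the strategies that reach $\mathit{done}$ almost surely, and let $\Pi$ be the posterior for $b=1$. If the machine halts, one of them has $\EE|\Pi-1/2|\le\delta$. If it does not, all of them have $\EE\min(\Pi,1-\Pi)\le\delta$.

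Extend the MDP so that it shows a stream after $(b,\xstop)$, and makes the following hidden choice. With probability $1-\eta$, it makes a hidden proposition $\mathit{goal}$ true with probability $p_b$. With probability $\eta$, it makes $\mathit{goal}$ true iff the selected bit is $1$. Agent $1$ has no influence on this part. For the strategies under consideration, the posterior for $\FF\,\mathit{goal}$ is
\[
(1-\eta)\bigl(p_0+(p_1-p_0)\Pi\bigr)+\eta\zeta,
\]
where $\zeta$ is independent of $\Pi$. Hence $\VV^f_{\beta,2}(\FF\,\mathit{goal})=\EE\psi(\Pi)$. We have
\begin{align*}
|\EE\psi(\Pi)-\psi(1/2)|&\le\Lambda\,\EE|\Pi-1/2|,\\
|\EE\psi(\Pi)-(\psi(0)+\psi(1))/2|&\le2\Lambda\,\EE\min(\Pi,1-\Pi).
\end{align*}
The second inequality follows by subtracting from $\psi$ its chord over $[0,1]$ and using $\EE\Pi=1/2$. Choose ${\bowtie}\in\{<,>\}$ such that $\psi(1/2)\bowtie c$. Then the machine halts iff the initial state satisfies
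\[
\exists x.\bigl(\PP_\beta(\FF\,\mathit{done})=1\ \land\ \VV^f_{\beta,2}(\FF\,\mathit{goal})\bowtie c\bigr).
\]

\paragraph{Case 2: every $f_\eta$ is affine}
Then $f$ agrees almost everywhere with an affine function $f^*$. By hypothesis, $f(r)\ne f^*(r)$ for some $r\in(0,1)$. Fix a rational $\eta>0$ with $\eta/2<r<1-\eta/2$.

It is undecidable whether a probabilistic automaton with rational probabilities accepts some word $w$ with probability $\mathit{acc}(w)=1/2$. This result is due to Bertoni; see \cite{GO}. Given such an automaton, we build an observed MDP as follows. Agent $1$ first chooses a hidden bit, which is $1$ with some probability $t$, and has no further influence. The system then shows a random finite word $w$ followed by an end marker, with every word having positive probability, and secretly runs the automaton on it. Finally it shows a stream, and makes a hidden choice about two hidden propositions:
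\begin{itemize}
\item with probability $1-\eta$, both $\mathit{goal}$ and $\mathit{goal}'$ become true iff the bit of agent $1$ is $1$;
\item with probability $\eta$, $\mathit{goal}$ becomes true iff the selected bit equals the acceptance bit of the automaton, and $\mathit{goal}'$ becomes true iff the selected bit is $1$.
\end{itemize}
Put $m=(1-\eta)t+\eta/2$. The posteriors for $\FF\,\mathit{goal}$ and $\FF\,\mathit{goal}'$ are
\[
m+\eta\,(2\mathit{acc}(w)-1)(\zeta-\tfrac12)
\qquad\text{and}\qquad
m+\eta\,(\zeta-\tfrac12).
\]
Given $w$, both have mean $m$. Both also have a density, except that the first is the constant $m$ when $\mathit{acc}(w)=1/2$. Since $f=f^*$ almost everywhere,
\[
\VV^f_{\beta,2}(\FF\,\mathit{goal})-\VV^f_{\beta,2}(\FF\,\mathit{goal}')
=\bigl(f(m)-f^*(m)\bigr)\Pr\bigl[\mathit{acc}(w)=\tfrac12\bigr].
\]
Some $t\in[0,1]$ gives $m=r$. So the sentence
\[
\exists x.\neg\bigl(\VV^f_{\beta,2}(\FF\,\mathit{goal})=\VV^f_{\beta,2}(\FF\,\mathit{goal}')\bigr)
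\]
holds iff some word is accepted with probability exactly $1/2$. \qed

\end{document}
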